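# On the Equivalence between Separating Graphs and Approximating Invariant Functions: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of Graph Neural Networks (GNNs) is measured either by the graphs they tell apart or by the functions they approximate. Chen, Villar, Chen and Bruna proved that the two measures agree: a class of continuous invariant functions separates all non-isomorphic graphs exactly when two additional ReLU layers make it a universal approximator. Their proof invokes the universal approximation theorem for neural networks, and later proofs add the Stone–Weierstrass theorem or a continuous extension step. We give a proof that needs none of these. It consists of one finite subcover and one Riemann sum, it writes the approximating network in a single formula, and it treats finite and continuous feature spaces together. A variant shows that one ReLU layer suffices.

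## 1 Introduction

A function of a graph should not depend on how the nodes are numbered, and GNNs are built to respect this symmetry. To judge a family of such models, one can ask whether it distinguishes non-isomorphic graphs [2, 3], or whether it approximates every continuous invariant function [4]. The main result of Chen, Villar, Chen and Bruna [1, Theorems 1–4] is that these questions are equivalent, once a small feed-forward network may be appended to the models.

The substantial direction leads from separation to approximation. In [1], a first compactness argument produces a bump function around each graph, and a second selects finitely many bumps. The bumps are then divided by their sum to form a partition of unity. A ReLU network cannot divide, so the proof ends by citing the universal approximation theorem.

We observe that the division can be avoided. We choose one list of features for the whole graph space, and center the bumps at the points of a fine lattice in the space of feature values. Their sum is then a Riemann sum for a fixed integral, and so it is already nearly constant.

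Summary of main contributions:

- We prove the equivalence of [1] with the same hypotheses and the same depth, without using any approximation or extension theorem. The whole proof of the substantial direction is Appendix A.
- We obtain finite feature spaces as a special case, with no separate argument.
- As an optional addition, we give a self-contained proof that one appended layer is enough.

## 2 Related Work

**Separation and approximation for GNNs.** The proof in [1] uses two lemmas for finite feature spaces and two more for compact ones. Its authors point to [5] for a simpler treatment of the finite case. For the compact case, the shortest route we know is that of Azizian and Lelarge [6], also taken by Geerts and Reutter [7]. The universal approximation theorem [9, 10] shows that the closure of the augmented class is an algebra, and the Stone–Weierstrass theorem turns separation into density. This argument is brief because the two cited theorems do the work. For a finite separating family, Dym and Gortler [8] instead write the target as a continuous function on $\mathbb R^d$ composed with the features, after which the universal approximation theorem applies. Table 1 compares these routes.

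| Proof | Steps | Approximation theorems assumed |
|---|---|---|
| Chen et al. [1] | a finite subcover for each graph, a second finite subcover, a partition of unity | universal approximation |
| Algebraic route [6, 7] | uniform closure, algebra structure, treatment of the symmetry | Stone–Weierstrass, universal approximation |
| Factorization route [8] (finite families) | continuous factorization, extension to $\mathbb R^d$ | universal approximation |
| This paper | one finite subcover, one Riemann sum | none |

*Table 1: Proofs that separation implies approximation on a compact feature space.*

**Elementary and constructive universal approximation.** For Euclidean inputs, Monico [11] gives an elementary proof with three sigmoidal hidden layers, and Sung [12] gives a constructive proof with two sigmoidal or ReLU hidden layers. Both separate points from sets, then separate sets from sets, and then apply an error-reduction step. Our proof has none of these stages.

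Its ingredients do have precedents. The bump functions are those of [1], with different centers. Applying compactness to pairs of points is a standard device in topology. Riemann sums of a translated kernel are a classical means of approximation, used for networks by Park and Sandberg [13] and Bui-Thanh [14]. Sums of tent functions realized by two ReLU layers appear in [15]. Our contribution is to combine these so that the coefficients are read directly from the graphs, which removes both the normalization and the need to construct a target function on $\mathbb R^d$.

## 3 From Graph Isomorphism Testing to Universal Approximation

**Notations.** We work in the setting of [1]. Let $\mathcal X\subset\mathbb R$ be nonempty and compact. A graph on $n$ nodes is a matrix in $\mathcal G:=\mathcal X^{n\times n}$, with node features on the diagonal and edge features elsewhere. We write $G\simeq G'$ if $G'=\Pi^\top G\Pi$ for a permutation matrix $\Pi$. A function $\mathcal G\to\mathbb R$ is *invariant* if it takes equal values on isomorphic graphs. Throughout, $\mathcal C$ is a nonempty collection of invariant functions, and $\sigma(t):=\max(t,0)$.

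**Definition 1.** $\mathcal C$ is *GIso-discriminating* if, whenever $G_1\not\simeq G_2$, some $h\in\mathcal C$ has $h(G_1)\ne h(G_2)$.

**Definition 2.** $\mathcal C$ is *universally approximating* if every continuous invariant function on $\mathcal G$ is a uniform limit of members of $\mathcal C$.

**Definition 3.** $\mathcal C^{+L}$ consists of the functions $G\mapsto\mathcal{NN}(h_1(G),\dots,h_d(G))$, where $d\ge1$, $h_1,\dots,h_d\in\mathcal C$, and $\mathcal{NN}$ is a feed-forward network with at most $L$ ReLU layers followed by an affine output.

Layers are counted as in the proofs of [1]. Each $\mathcal C^{+L}$ is a linear space, since networks can be placed side by side and deepened using $t=\sigma(t)-\sigma(-t)$.

### 3.1 Continuous feature space

We begin with the easy direction, for which we keep the argument of [1].

**Theorem 1** ([1, Theorem 3])**.** *If $\mathcal C$ is universally approximating, then $\mathcal C$ is GIso-discriminating.*

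*Proof.* Let $G_1\not\simeq G_2$. The function $f(G):=\min_\Pi\|\Pi^\top G\Pi-G_1\|_F$ is continuous and invariant, and $f(G_1)=0<f(G_2)$. Any $h\in\mathcal C$ with $\|h-f\|_\infty<f(G_2)/2$ satisfies $h(G_1)<f(G_2)/2<h(G_2)$. ∎

**Theorem 2** ([1, Theorem 4])**.** *If $\mathcal C$ is GIso-discriminating and its members are continuous, then $\mathcal C^{+2}$ is universally approximating.*

The proof is in Appendix A. The network that approximates a target $f$ is

$$
F(G)=c\,\eta^d\sum_{z}f(G_z)\;\sigma\Big(\delta-\sum_{i=1}^d|h_i(G)-z_i|\Big). \tag{1}
$$

Here $z$ runs over finitely many points of the lattice $\eta\mathbb Z^d$, the graph $G_z$ is any graph whose feature vector is within $\ell^1$-distance $\delta$ of $z$, and $c$ is a constant.

**Remark 1.** If a member of $\mathcal C^{+2}$ separates two graphs, so does one of its inputs $h_i$. Applying Theorem 1 to $\mathcal C^{+2}$ therefore gives the converse of Theorem 2.

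### 3.2 Finite feature space

**Corollary 1** ([1, Theorems 1 and 2])**.** *Let $\mathcal X$ be finite. If $\mathcal C$ is universally approximating, then it is GIso-discriminating. If $\mathcal C$ is GIso-discriminating, then $\mathcal C^{+2}$ contains every invariant function.*

*Proof.* Every function on the finite set $\mathcal G$ is continuous, so Theorems 1 and 2 apply. The linear space $\mathcal C^{+2}$ is finite-dimensional, so it contains its uniform limits. ∎

## 4 Reducing the Depth

Replacing the bumps in (1) by binomial weights saves a layer. Nothing in Section 3 depends on this.

**Theorem 3.** *Under the hypotheses of Theorem 2, $\mathcal C^{+1}$ is universally approximating.*

The statement also follows from the Stone–Weierstrass route together with [10]. Appendix B gives a direct proof. It uses Bernstein's coin-tossing polynomials [16] and the familiar passage from exponential polynomials to shallow networks (see, e.g., [17]). The remaining layer cannot be removed: for $n=1$, $\mathcal X=\{0,1,2\}$ and $\mathcal C=\{G\mapsto G\}$, the class $\mathcal C^{+0}$ contains only affine functions.

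**Remark 2.** Appendices A and B use only compactness, continuity, and the fact that $f(G)\ne f(G')$ implies $h(G)\ne h(G')$ for some $h\in\mathcal C$. So let $\mathcal C$ be any nonempty family of continuous functions on a compact space. The same proofs show that the uniform closure of $\mathcal C^{+1}$, and that of $\mathcal C^{+2}$, consists of the continuous $f$ with this property. (The property clearly holds for networks and passes to limits.) This recovers the description of the closure in the scalar invariant case of [6]. Taking $\mathcal C$ to be the coordinate functions on a compact subset of $\mathbb R^d$ yields the classical universal approximation theorem for ReLU networks.

## 5 Conclusions

The equivalence between isomorphism testing and invariant approximation follows from two elementary facts. Finitely many features determine the target up to a given error, and the translates of a bump along a fine lattice have a nearly constant sum. As in [1], the result is qualitative: compactness gives no bound on the number of features, and we make no claim that the network (1) is small.

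## Appendix A: Proof of Theorem 2

Fix a continuous invariant function $f$ and $\varepsilon>0$. We use two lemmas, one to choose the features and one to sum the bumps.

**Lemma 1.** *If $\mathcal C$ is GIso-discriminating and its members are continuous, then there are $h_1,\dots,h_d\in\mathcal C$ and $\delta>0$ such that $H:=(h_1,\dots,h_d)$ satisfies, for all $G,G'\in\mathcal G$,*

$$
\|H(G)-H(G')\|_1<2\delta\quad\Longrightarrow\quad|f(G)-f(G')|<\varepsilon .
$$

**Lemma 2.** *For $\delta>0$, let $\kappa(u):=c\,\sigma(\delta-\|u\|_1)$ on $\mathbb R^d$, where $c>0$ is chosen so that $\int\kappa=1$. Then $\eta^d\sum_{z\in\eta\mathbb Z^d}\kappa(u-z)\to1$ as $\eta\downarrow0$, uniformly in $u\in\mathbb R^d$.*

### A.1 Proof of Lemma 1

The set $K:=\{(G,G'):|f(G)-f(G')|\ge\varepsilon\}$ is compact. If it is empty, any choice works. Otherwise, since $f$ is invariant, each pair in $K$ is non-isomorphic. Hence the open sets $\{(G,G'):h(G)\ne h(G')\}$, $h\in\mathcal C$, cover $K$. Let $h_1,\dots,h_d$ give a finite subcover. Then $\|H(G)-H(G')\|_1$ is continuous and positive on $K$, and we take $2\delta$ to be its minimum there. ∎

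### A.2 Proof of Lemma 2

The expression is a Riemann sum for $\int\kappa$. Precisely, it is the integral of the step function $s$ that equals $\kappa(v)$ on the cube $v+[0,\eta)^d$, for each $v\in u-\eta\mathbb Z^d$. Since $\kappa$ is $c$-Lipschitz for $\|\cdot\|_1$, we have $|s-\kappa|\le cd\eta$. For $\eta\le\delta$, both functions vanish outside $[-2\delta,2\delta]^d$. Thus $|\int s-1|\le cd\eta\,(4\delta)^d$ for every $u$. ∎

### A.3 The network

Take $H$ and $\delta$ from Lemma 1, and $\kappa$ from Lemma 2. For $z\in\eta\mathbb Z^d$, put

$$
w_z(G):=\eta^d\,\kappa(H(G)-z)\ge0 .
$$

As $H$ is bounded, only finitely many $w_z$ are not identically zero on $\mathcal G$. For each of these, pick a graph $G_z$ with $w_z(G_z)>0$, and let $F:=\sum_z f(G_z)\,w_z$. This is the function (1). It lies in $\mathcal C^{+2}$: the first layer computes the absolute values through $|t|=\sigma(t)+\sigma(-t)$, and the second applies the outer $\sigma$.

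If $w_z(G)>0$, then $H(G)$ and $H(G_z)$ are both at distance less than $\delta$ from $z$, so $|f(G_z)-f(G)|<\varepsilon$ by Lemma 1. With $W:=\sum_z w_z$, it follows that

$$
\begin{aligned}
|F(G)-f(G)|&\le\sum_z|f(G_z)-f(G)|\,w_z(G)+|f(G)|\,|W(G)-1|\\
&\le\varepsilon\,W(G)+\|f\|_\infty\,|W(G)-1| .
\end{aligned}
$$

By Lemma 2, $W\to1$ uniformly as $\eta\downarrow0$. Hence $\|F-f\|_\infty<2\varepsilon$ for small $\eta$, which proves Theorem 2. ∎

## Appendix B: Proof of Theorem 3

Fix a continuous invariant $f$ and $\varepsilon>0$. The functions $e^{h-\max h}$, $h\in\mathcal C$, are continuous and invariant, take values in $(0,1]$, and form a GIso-discriminating class. Lemma 1, applied to this class, gives $\delta>0$ and $P=(p_1,\dots,p_d)$ with $p_i=e^{h_i-\max h_i}$. For $z\in[0,1]^d$, let $G_z$ minimize $\|P(\cdot)-z\|_1$ over the compact set $\mathcal G$.

Given $G$ and an integer $N\ge1$, let $Y=(Y_1,\dots,Y_d)$ have independent coordinates with $NY_i\sim\mathrm{Binomial}(N,p_i(G))$. Define

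$$
B(G):=\mathbb E\,f(G_Y)=\sum_{k\in\{0,\dots,N\}^d}f(G_{k/N})\prod_{i=1}^d\binom N{k_i}\,p_i(G)^{k_i}\big(1-p_i(G)\big)^{N-k_i}.
$$

If $\|P(G)-Y\|_1<\delta$, then $\|P(G_Y)-Y\|_1<\delta$ by minimality, and so $|f(G_Y)-f(G)|<\varepsilon$. Each $Y_i$ has mean $p_i(G)$ and variance at most $1/(4N)$, so $\mathbb E\|P(G)-Y\|_1\le d/(2\sqrt N)$. Markov's inequality now gives

$$
|B(G)-f(G)|\le\varepsilon+2\|f\|_\infty\,\Pr\big[\|P(G)-Y\|_1\ge\delta\big]\le\varepsilon+\frac{d\,\|f\|_\infty}{\delta\sqrt N}.
$$

Fix $N$ large enough that $\|B-f\|_\infty<2\varepsilon$.

Since $B$ is a polynomial in $p_1,\dots,p_d$, it is a finite linear combination of functions $e^{g}$ with $g=\sum_i m_ih_i$ and integers $m_i\ge0$. Each such $g$ takes values in a compact interval. On that interval, $e^t$ is the uniform limit of its piecewise linear interpolants, which have the form $a_0+\sum_j a_j\,\sigma(t-t_j)$. Substituting $t=g(G)$ shows that $e^g$ is a uniform limit of members of $\mathcal C^{+1}$. By linearity the same holds for $B$, so some $F\in\mathcal C^{+1}$ satisfies $\|F-f\|_\infty<3\varepsilon$. ∎
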